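# The Capacity of Soft-Deep Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how wide a soft-deep Boltzmann machine (sDBM) can be while still using almost all of its hidden configurations. Kiwaki showed that an sDBM with $d$ visible units and $L$ hidden layers of $M\le d$ units can have $2^{ML}$ effective mixtures, that is, linear regions of its hard-min free energy in $\mathbb R^d$. We fix $L$, let the widths grow, and define the capacity $\alpha_L$ as the supremum of the ratios $M/d$ at which $(1-o(1))2^{ML}$ effective mixtures are attainable. Cover's theorem gives $\alpha_1=2$. We prove that $\alpha_L>1$ at every depth, and that
$$\alpha_L=1+\frac{1+o(1)}{\log_2L}\qquad(L\to\infty).$$
The lower bound is an explicit construction. The upper bound holds for arbitrary real weights. For large $L$, it shows that wider machines use an exponentially small fraction of their hidden configurations.

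## 1 Introduction

A distributed representation with $N$ binary features can in principle distinguish $2^N$ regions of the input space. How many of them a network realizes depends on its architecture. Counting linear regions has therefore become a standard way to compare feedforward networks [1].

Kiwaki [2] brought this approach to layered Boltzmann machines (BMs) by counting the linear regions of the hard-min free energy, called *effective mixtures*. The main theorem of [2] says that a soft-deep BM (sDBM) with $L$ hidden layers of $M$ units can attain the maximum $2^{ML}$, provided that $M$ is at most the number $d$ of visible units.

It is natural to ask how far the hypothesis $M\le d$ can be relaxed. If every hidden configuration must be used, it cannot be relaxed at all. The answer changes if almost every configuration suffices. By Cover's theorem [3], a restricted BM (RBM) can then have nearly twice as many hidden units as visible units. In a deep machine, however, all layers compete for the same $d$ real inputs. The results just quoted place the critical ratio $M/d$ between $1$ and $2$, and we know of no better earlier bound for any $L\ge2$.

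In this paper, we determine the critical ratio asymptotically. First, we construct sDBMs that go beyond $M=d$ at every depth. The ratio can approach $8/5$ with two hidden layers, and $1+(1-o(1))/\log_2L$ with $L$ hidden layers. Second, we prove a matching limitation for large $L$, including the leading constant. This is the harder direction: the weights may occupy any number of scales, and the visible vector that selects a configuration may depend on it arbitrarily.

The closest related work concerns other counting problems. Cueto, Morton and Sturmfels [4] and Montúfar and Morton [5] studied the inference regions of RBMs. Bansal, Anand and Bhattacharyya [6] estimated the number of modes of layered BMs with random weights. Spink [7] found the maximal number of strict local maxima of a quadratic function on the cube, which corresponds to a BM without visible units.

## 2 Soft-Deep BMs

An sDBM may connect any two layers, including the visible layer, but has no connections within a layer. Let $N=ML$. We encode hidden states by $\pm1$, which changes the parameters but not the architecture. A hidden configuration is $x=(x^{(1)},\dots,x^{(L)})\in\{\pm1\}^N$. Up to an affine function of $v$, the energy is
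$$E(v,x)=-\tfrac12x^\top Qx-x^\top(Wv+c),$$
where $W\in\mathbb R^{N\times d}$ and $Q$ is symmetric with zero diagonal blocks $Q^{(k,k)}$. An RBM is the case $L=1$.

## 3 Quantifying the Capacity of Soft-Deep BMs

### 3.1 Exposed and Stable Configurations

**Definition 1.** The *hard-min free energy* is $\hat F(v)=\min_xE(v,x)$, and the *number of effective mixtures* is the number of its linear regions in $\mathbb R^d$ [2]. Let $R(d,M,L)$ be the maximum of this number over all parameters. The *capacity* at depth $L$ is
$$\alpha_L=\sup\Big\{\alpha>0:\ R(d,\lfloor\alpha d\rfloor,L)\,/\,2^{\lfloor\alpha d\rfloor L}\to1\ \text{ as }d\to\infty\Big\}.$$

Call $x$ *exposed* if it is the unique minimizer of $E(v,\cdot)$ for some $v$. Call it *stable* if some $v$ satisfies
$$x_i\,(Qx+Wv+c)_i>0\qquad\text{for all }i.\tag{1}$$

**Lemma 2.** *$R(d,M,L)$ is the maximal number of exposed configurations. Every exposed configuration is stable.*

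We construct exposed configurations and bound the number of stable ones. All proofs are in the appendix.

### 3.2 The Capacity of an RBM

Once all the other layers are fixed, a hidden layer behaves as an RBM. The RBM bound of [2] therefore gives a first limitation.

**Proposition 3.** *We have $R(d,M,L)\le2^{M(L-1)}\sum_{j\le d}\binom Mj$. Hence $R(d,M,L)<2^{ML}$ if $M>d$, and $\alpha_L\le2$. Moreover, $\alpha_1=2$.*

### 3.3 The Capacity of an sDBM

#### 3.3.1 Shared and Private Visible Units

A visible unit can serve all layers at once if it carries a linear function of each, at a different scale. The bypassing connections then subtract the contributions of the other layers. Cover's factor two needs a nonlinear choice of input, which cannot be subtracted in this way. We therefore give each layer except the last a few private visible units.

**Lemma 4.** *Let $A,C\in\mathbb R^{d_0\times M}$ and $B\in\mathbb R^{M\times d_1}$. With $\operatorname{sign}0=0$, put*
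$$\mathcal A=\{a\in\{\pm1\}^M:\operatorname{sign}(A^\top Aa+Bu)=a\text{ for some }u\},$$
$$\mathcal C=\{a\in\{\pm1\}^M:\operatorname{sign}(C^\top z)=a\text{ for some }z\}.$$
*Then $R(d_0+(L-1)d_1,M,L)\ge|\mathcal A|^{L-1}|\mathcal C|$.*

Divide a layer into blocks of $K$ units, and let $A^\top A$ subtract the mean of each block. This saves one shared unit per block. It preserves every sign unless the block is constant, which has probability $2^{1-K}$. The private units repair the constant blocks.

#### 3.3.2 Main Results

**Theorem 5.** *Fix integers $L,K\ge2$ and a real number*
$$\delta>1-\frac{1-(L-1)2^{-K}}{K}.$$
*If $d\ge\delta M$, then $R(d,M,L)=(1-o(1))2^{ML}$ as $M\to\infty$.*

In particular, $\alpha_2\ge8/5$, $\alpha_3\ge4/3$ and $\alpha_4\ge24/19$. For large $L$, the best block size is about $\log_2L$. No other choice of weights gives an asymptotically larger saving:

**Theorem 6.** *For every $\xi>0$ there is $L_0$ such that the following holds for all $L\ge L_0$ and all $M$. If*
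$$1\le d\le\Big(1-\frac{1+\xi}{\log_2L}\Big)M,$$
*then every sDBM of these sizes has at most $2^{ML}\exp(1-M/L^3)$ stable configurations. The same bound holds for $R(d,M,L)$.*

The proof has three ideas.

1. If many configurations are stable, then after rescaling its rows, $Q$ is the sum of a matrix of rank about $d$ and a matrix $G$ whose rows are sparse plus bounded.
2. Since $Q^{(k,k)}=0$, the diagonal blocks of $G$ have large kernels. For many units $i$, these kernels produce an event of probability $L^{-1+\Omega(1)}$ on which the local part of $(Gx)_i$ gives essentially no support to $x_i$.
3. The remaining input to the units has dimension $O(M)$. After quantization it carries only $O((\log L)/L)$ bits per unit, too few to react to these events.

Together the two theorems determine the capacity.

**Theorem 7.** *We have $1<\alpha_L\le2$ for every $L$, and $(\alpha_L-1)\log_2L\to1$ as $L\to\infty$.*

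## 4 Remarks

The geometric scales in Lemma 4 follow the soft-deep connections of [2]. Using a projection to stabilize sign patterns is familiar from associative memories [8], and a logarithmic loss caused by rare unstable units also appears in the capacity of the Hebbian Hopfield network [9]. That result analyzes one rule for choosing weights, whereas Theorem 6 covers every choice. Its proof borrows the maximum-volume principle of rank-revealing factorizations [10] and the entropic proof of Chang's inequality [11].

Theorem 6 uses only the inequalities (1), and it does not use the symmetry of $Q$. It thus also bounds the number of states that $d$ external inputs can turn into strict fixed points of a layered threshold network without connections inside layers.

As in [2], regions are counted over real visible vectors. We make no claim about binary inputs or about learning. We do not determine $\alpha_L$ exactly for any $L\ge2$, and we have not optimized $L_0$ or the exponent $M/L^3$.

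## 5 Conclusion

If a vanishing fraction of hidden configurations may go unused, the width hypothesis in the main theorem of [2] can be relaxed by a constant factor at every fixed depth. The best factor is $2$ for an RBM and $1+(1+o(1))/\log_2L$ at large depth $L$.

## A Standard Results

We write $|\cdot|$ for the Euclidean norm of a vector and use the following facts.

- **(F1)** A list of $n$ affine inequalities on $\mathbb R^q$ has at most $\sum_{j\le q}\binom nj$ truth patterns. For $n\ge q$, this is at most $(en/q)^q$.
- **(F2)** If $b_1,\dots,b_n\in\mathbb R^q$ are in general position, then $(\operatorname{sign}b_i\cdot u)_i$ takes $2\sum_{j<q}\binom{n-1}j$ values in $\{\pm1\}^n$ [3]. For fixed $\epsilon>0$, this is $(1-o(1))2^n$ as $q\to\infty$, uniformly over $n\le(2-\epsilon)q$.
- **(F3)** If $X$ is uniform on $\{\pm1\}^N$, $P$ is an orthogonal projection of rank $q$, and $z\in\mathbb R^N$, then $\Pr(|PX-z|\le\sqrt q/2)\le2e^{-c_0q}$ for an absolute constant $c_0>0$ [12].
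- **(F4)** The uniform distributions on a nonempty $\mathcal F\subseteq\{\pm1\}^N$ and on the whole cube have a coupling with expected Hamming distance at most $\sqrt{(N/2)\ln(2^N/|\mathcal F|)}$ [13].

## B Proof of Theorems

### B.1 On Exposed Configurations

*Proof of Lemma 2.* Distinct exposed configurations give distinct affine functions, each minimal on an open set, and hence distinct regions. Conversely, choose an interior point of each region. A minimizer at that point has energy equal to $\hat F$ nearby. Since $\hat F$ is concave, the sets of minimizers at the chosen points are disjoint. A small generic change of $c$ selects a unique minimizer from each set. Finally, comparing an exposed $x$ with its neighbors gives (1). ∎

*Proof of Proposition 3.* Fix all layers but one. By (1), the stable states of that layer are sign patterns of $M$ fixed affine functions of $v$, so (F1) applies. For fixed $\alpha>2$ and $M=\lfloor\alpha d\rfloor$, the sum is $o(2^M)$. For $L=1$, take $c=0$ and $W$ generic. Then (F2) gives $\alpha_1\ge2$. ∎

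### B.2 On the Lower Bound for the Capacity

*Proof of Lemma 4.* Put $A_k=A$ for $k<L$ and $A_L=C$. The visible vector is $(v,u_1,\dots,u_{L-1})$. For a small $\gamma>0$, define an sDBM by
$$-E=\sum_k\gamma^k\,v\cdot A_kx^{(k)}-\sum_{k<l}\gamma^{k+l}A_kx^{(k)}\cdot A_lx^{(l)}+\sum_{k<L}\gamma^{2k}Bu_k\cdot x^{(k)}.$$
Let $a\in\mathcal A^{L-1}\times\mathcal C$. Choose $u_k$ and $z$, independently of $\gamma$, so that $g_k=A^\top Aa^{(k)}+Bu_k$ for $k<L$ and $g_L=C^\top z$ satisfy $\operatorname{sign}g_k=a^{(k)}$. Set $v=\sum_{k<L}\gamma^kAa^{(k)}+\gamma^Lz$. With $\Delta_k=x^{(k)}-a^{(k)}$, the energy of $a$ minus that of $x$ is
$$\sum_k\gamma^{2k}g_k\cdot\Delta_k+\sum_{k<L}\gamma^{k+L}(z-Ca^{(L)})\cdot A\Delta_k-\sum_{k<l}\gamma^{k+l}A_k\Delta_k\cdot A_l\Delta_l.$$
If $k$ is the first index with $\Delta_k\ne0$, this equals $\gamma^{2k}g_k\cdot\Delta_k+O(\gamma^{2k+1})$, and $g_k\cdot\Delta_k<0$. There are finitely many pairs $(a,x)$, so one small $\gamma$ exposes every such $a$. ∎

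*Proof of Theorem 5.* Fix a small $\epsilon>0$ and put
$$d_0=\lceil(1-1/K+\epsilon)M\rceil,\qquad d_1=\lceil(2^{-K}/K+\epsilon)M\rceil,$$
so that $d_0+(L-1)d_1\le\delta M$ for large $M$. Any further visible units are left unconnected. Take $C$ generic. Since $K\ge2$, (F2) gives $|\mathcal C|=(1-o(1))2^M$.

Divide the coordinates into $\lfloor M/K\rfloor$ blocks of size $K$ and a remainder. The orthogonal projection that subtracts the mean of each block and fixes the remainder has rank at most $d_0$ for large $M$. Write it as $A^\top A$. The vector $A^\top Aa$ vanishes on the blocks where $a$ is constant and has the sign of $a$ elsewhere.

Assign vectors in general position in $\mathbb R^{d_1}$ to the blocks. Let each row of $B$ be the vector of its block, or zero on the remainder. For uniform $a$, with probability $1-o(1)$ there are at most $(2^{1-K}/K+\epsilon)M$ constant blocks. This is at most $(2-\epsilon')d_1$ for a fixed $\epsilon'>0$. Given which blocks are constant, their signs are uniform. By (F2), with probability $1-o(1)$ some $Bu$ has these signs. Scaling $u$ down preserves the signs elsewhere. Thus $|\mathcal A|=(1-o(1))2^M$, and Lemma 4 applies. ∎

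### B.3 On the Upper Bound for the Capacity

Fix $\xi>0$ and choose $\kappa\in(0,1/4)$ with $(1+\xi)(1-2\kappa)^4\ge1$. Put
$$\Lambda=\log_2L,\qquad\eta=(1+\xi)/\Lambda,\qquad\theta=\Lambda^{-2},\qquad\tau=\Lambda^{-12}.$$
Throughout, $L$ is large. Asymptotic notation refers to $L\to\infty$ with $\xi$ fixed, uniformly in $M$, $d$ and the weights. An event is *rare* if its probability is at most $\Lambda^{O(1)}/L$.

Suppose, for a contradiction, that $d\le(1-\eta)M$ and that a set $\mathcal F$ of stable configurations satisfies
$$|\mathcal F|>2^N\exp(1-M/L^3).\tag{2}$$
In particular, $M>L^3$. Let $X^*$ be uniform on $\mathcal F$. For each $x\in\mathcal F$, choose $v(x)$ satisfying (1), and put $h(x)=Qx+Wv(x)+c$.

The inequalities (1) are strict. We may therefore perturb $W$ to have no zero row, and then perturb the vectors $v(x)$ generically. After this, no $h_i$ agrees with an affine function at more than $N+1$ points of $\mathcal F$.

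Call an affine function *short* if it depends on at most $\Lambda$ coordinates. For each $i$, take the least $t$ such that
$$\Pr\big(|h_i(X^*)-\ell(X^*)|\le t\big)\ge1-\theta\quad\text{for some short }\ell.\tag{3}$$
The minimum is attained, being the minimum of finitely many linear programs. It is positive because $(1-\theta)|\mathcal F|>N+1$. Rescale the rows of $Q$, $W$ and $c$ so that **this minimum equals $1$ for every $i$**. This preserves (1) and the zero blocks of $Q$. We shall find a unit for which (3) holds with $t=1/2$.

**Lemma 8.** *There is a matrix $G=S+Z$ such that each row of $S$ has at most $\Lambda$ nonzero entries, each row of $Z$ has norm at most $\Lambda^2$, and $\operatorname{rank}(Q-G)\le d+\kappa\eta M$.*

*Proof.* Let row $i$ of $S$ be the linear part of an optimal $\ell_i$ in (3), and put $Y=Q-S$. The errors $e_i=h_i-\ell_i$ satisfy $e(x)=Yx+Wv(x)+c'$ for a fixed vector $c'$.

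Choose a set $D$ of rows of $Y$ that maximizes $\operatorname{vol}(D)/\Lambda^{2|D|}$. Here $\operatorname{vol}$ is the volume of the spanned parallelepiped, and $\operatorname{vol}(\emptyset)=1$. By maximality, every row of $Y$ is within distance $\Lambda^2$ of the span of $D$, and every row in $D$ is at distance at least $\Lambda^2$ from the span of the other rows in $D$. Let $Z$ consist of the components of the rows of $Y$ orthogonal to the span of $D$. Then $Q-G=Y-Z$ has rank $n=|D|$.

Suppose $n>d+\kappa\eta M$. Since $d+\kappa\eta M\le M$, we have $n-d\ge\kappa\eta n$. By Markov's inequality, at least half of the $x\in\mathcal F$ satisfy $|e_i(x)|\le1$ on some $D'\subseteq D$ with $|D'|\ge(1-2\theta)n$. There are $\exp(O(n\theta\log(1/\theta)))=e^{o(\eta n)}$ possible sets $D'$.

Fix one. The diagonal entries of $(Y_{D'}Y_{D'}^\top)^{-1}$ are the inverse squared distances from each row to the span of the others. Its trace is thus at most $n\Lambda^{-4}$, so at most $\theta n$ singular values of $Y_{D'}$ are below $\Lambda$. Hence there is a subspace $U\subseteq\mathbb R^{D'}$ of dimension
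$$q\ge(1-3\theta)n-d\ge\kappa\eta n/2$$
on which $u^\top W_{D'}=0$ and $|Y_{D'}^\top u|\ge\Lambda|u|$. For $x$ as above and all $u\in U$,
$$|(Y_{D'}^\top u)\cdot x+u\cdot c'_{D'}|=|u\cdot e_{D'}(x)|\le|Y_{D'}^\top u|\sqrt n/\Lambda.$$
So the projection of $x$ onto $Y_{D'}^\top U$ is within $\sqrt n/\Lambda\le\sqrt q/2$ of a fixed point. By (F3) and a union bound,
$$|\mathcal F|/2^N\le4e^{-\Omega(\eta n)}\le4e^{-\Omega(M/\Lambda^2)}.$$
Since $M>L^3$, this contradicts (2). ∎

**Lemma 9.** *There are at least $N/\Lambda^{O(1)}$ units, called* weak*, with the following properties. Each weak unit $i$ has a vector $y^i\in[-1,1]^N$ and a set $H_i\ni i$ of at most $2\Lambda^{33}$ coordinates such that:*

1. *$y^i_i=1$, $G_i\cdot y^i=0$ and $|y^i|^2\le(1-2\kappa)^3\Lambda$;*
2. *if $j\notin H_i$, then $|y^i_j|\le\Lambda^{-16}$ and $S_{ij}y^i_j=0$;*
3. *the vectors $y^i$ are pairwise orthogonal, and the sets $H_i$ are pairwise disjoint.*

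*Proof.* Since $Q^{(k,k)}=0$, each $G^{(k,k)}$ has rank at most $d+\kappa\eta M$. The direct sum of their kernels thus has dimension at least $(1-\kappa)\eta N$. We repeatedly shrink this space by linear conditions, each involving only one layer.

While its dimension is at least $(1-2\kappa)\eta N$, let $\Pi$ be the orthogonal projection onto it. Choose $i$ maximizing $\Pi_{ii}$, and let $y^i$ be column $i$ of $\Pi$ divided by $\Pi_{ii}$. Then $y^i_i=1$, $|y^i_j|\le1$, and
$$|y^i|^2=\frac1{\Pi_{ii}}\le\frac1{(1-2\kappa)\eta}\le(1-2\kappa)^3\Lambda.$$
As $\Pi$ is block diagonal, $y^i$ is supported on the layer of $i$. Hence $G_i\cdot y^i=0$.

Let $H_i$ consist of the $j$ with $|y^i_j|>\Lambda^{-16}$ or $S_{ij}y^i_j\ne0$. Then $|H_i|\le\Lambda^{33}+\Lambda$. Restrict the space to vectors that vanish on $H_i$ and are orthogonal to $y^i$. Each round costs at most $3\Lambda^{33}$ dimensions, so there are at least $\kappa\eta N/(3\Lambda^{33})$ rounds. ∎

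**Splitting the input of a weak unit.** Let $t_i$ be the norm of $y^i$ outside $H_i$. If $t_i\ge\Lambda^{-4}$, let $w^i$ be that part of $y^i$ divided by $t_i$. Otherwise put $w^i=0$. Then
$$\|w^i\|_\infty\le\Lambda^{-12},\qquad\sum_iw^i(w^i)^\top\preceq4\Lambda^9I.\tag{4}$$
For the second bound, the matrix with columns $y^i$ and the matrix with columns $y^i|_{H_i}$ both have orthogonal columns and operator norm at most $\sqrt\Lambda$. We subtract them and rescale the columns by factors of at most $\Lambda^4$.

Put $\omega_i=G_i\cdot w^i=Z_i\cdot w^i$ and write
$$G_i\cdot x=\varphi_i(x)+T_i\cdot x,\qquad\varphi_i(x)=\sum_{j\in H_i}G_{ij}x_j+\omega_i\,w^i\cdot x.$$
The vector $T_i$ vanishes on $H_i$ and is orthogonal to $w^i$. Moreover, $T_i=S_i^\circ+Z_i^\circ$, where $S_i^\circ$ is the part of $S_i$ outside $H_i$ and $|Z_i^\circ|\le\Lambda^2$. The vector $S_i^\circ$ vanishes on the support of $w^i$.

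**Lemma 10.** *There is a coupling of $X^*$ with a uniform $X'\in\{\pm1\}^N$, and a random vector $r$ in a fixed affine space of dimension at most $4M$, such that the expected number of weak units violating*
$$X'_{H_i}=X^*_{H_i},\qquad|h_i(X^*)-G_i\cdot X'-r_i|\le\theta/2\tag{5}$$
*is at most $\Lambda^{O(1)}M$.*

*Proof.* By (2) and (F4), we can make the Hamming distance $\Delta$ between $X^*$ and $X'$ have mean at most $N/L^2$. Fewer than $M$ columns of $S$ have more than $\Lambda L$ nonzero entries. Set them to zero to obtain $S'$. Fewer than $M$ singular values of $Z$ exceed $\Lambda^2\sqrt L$. Set them to zero to obtain $Z'$. Define
$$r=(Q-G)X^*+Wv(X^*)+c+(G-S'-Z')(X^*-X').$$
The ranks of the three matrices sum to at most $4M$, and
$$h(X^*)-GX'-r=(S'+Z')(X^*-X').$$
At most $\Delta$ of the sets $H_i$ contain a disagreement. The $S'$ term is nonzero in at most $\Lambda L\Delta$ coordinates. The $Z'$ term exceeds $\theta/2$ in absolute value in at most $16\Lambda^4L\Delta/\theta^2$ coordinates. Take expectations. ∎

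**Quantizing and smoothing.** For each weak $i$, let $\hat r_i$ be the point nearest to $r_i$, with ties broken downward, in the set
$$\{-S_i^\circ\cdot x+k\theta:\ x\in\{\pm1\}^N,\ k\in\mathbb Z,\ |k|\theta\le\Lambda^3+2\}.$$
This set has at most $2^\Lambda\Lambda^{O(1)}\le L^2$ points. By (F1), the vector $\hat r$ takes at most $e^{O(M\Lambda)}$ values. Write $[u]$ for $u$ clipped to $[-1,1]$. Then
$$\big|[T_i\cdot x+\hat r_i]-[T_i\cdot x+r_i]\big|\le\theta\qquad\text{whenever }|Z_i^\circ\cdot x|\le\Lambda^3.\tag{6}$$
Indeed, if $r_i$ is within the range of the grid centered at $-S_i^\circ\cdot x$, then $|\hat r_i-r_i|\le\theta$. Otherwise both expressions are clipped to the same endpoint.

Obtain $X$ from $X'$ by flipping each coordinate with probability $\tau$, independently of everything else. Then $X$ is uniform. Given $X=x$, the coordinates of $X'$ are independent with mean $\mu=(1-2\tau)x$.

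For each possible value $s$ of $\hat r$, put $f_s(x)=\Pr(\hat r=s\mid X=x)$. Let $x^{\oplus j}$ be $x$ with coordinate $j$ flipped, and let $\partial_jf(x)=x_j(f(x)-f(x^{\oplus j}))/2$. Define
$$I_j=\sum_s|\partial_jf_s|,\qquad J_i=\max_{j\in H_i}I_j+\Big(\sum_j(w^i_j)^2I_j^2\Big)^{1/2}+\sum_s|w^i\cdot\nabla f_s|.$$
Thus $J_i$ measures how strongly $\hat r$ reacts to the variables in $\varphi_i$.

**Lemma 11.** *At every $x$, we have $J_i(x)\le3/\tau$ and $\sum_{i\text{ weak}}J_i(x)^2\le\Lambda^{O(1)}M$.*

*Proof.* Given $X'$, the variables $X$ and $\hat r$ are independent. Differentiating the product law of $X'$ given $X=x$ therefore gives
$$\nabla f_s(x)=\beta f_s(x)\big(\mathbb E[X'\mid X=x,\hat r=s]-\mu\big),\qquad\beta=\frac{1-2\tau}{4\tau(1-\tau)}\le\frac1\tau.$$
So the last term of $J_i$ is at most $\beta\,\mathbb E[\,|w^i\cdot(X'-\mu)|\mid X=x]\le\beta$. The other two terms are at most $1$.

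Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Applying Pinsker's inequality to each coordinate gives
$$\sum_s\frac{|\nabla f_s(x)|^2}{f_s(x)}\le2\beta^2\,\mathrm I(X';\hat r\mid X=x)=O(M\Lambda/\tau^2),$$
where $\mathrm I$ denotes mutual information. By Cauchy–Schwarz,
$$I_j^2\le\sum_s\frac{(\partial_jf_s)^2}{f_s},\qquad\Big(\sum_s|w^i\cdot\nabla f_s|\Big)^2\le\sum_s\frac{(w^i\cdot\nabla f_s)^2}{f_s}.$$
Sum over $i$, using (4) and the disjointness of the $H_i$. ∎

The next estimate is the source of the base $2$ in the capacity.

**Lemma 12.** *Let $y\in[-1,1]^H$ have $y_i=1$, and let $g\in\mathbb R^H$. Put $H^+=\{j:|y_j|>1-2\kappa\}$ and $\sigma=|g_{H\setminus H^+}|$. For uniform $x\in\{\pm1\}^H$,*
$$\Pr(x_i=1,\ g\cdot x\le g\cdot y-\kappa\sigma)\ge2^{-|y|^2/(1-2\kappa)^2-O(|y|)}.$$

*Proof.* On $H^+$, set $x_i=1$ and choose each other $x_j$ to minimize $g_jx_j$. This ensures $g_{H^+}\cdot x\le g_{H^+}\cdot y$. It has probability $2^{-|H^+|}$, and $|H^+|\le|y_{H^+}|^2/(1-2\kappa)^2$. If $\sigma=0$, we are done.

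Otherwise restrict all vectors to $H\setminus H^+$ and put $z=y-\kappa g/\sigma$, so that $|z_j|\le1-\kappa$. Let $\pi$ be the product measure with mean $z$. Under $\pi$, the variable $V=g\cdot(x-z)$ is centered. It satisfies $\mathbb EV^4=O((\mathbb EV^2)^2)$, since each coordinate has variance at least $\kappa$. Cauchy–Schwarz and Hölder's inequality give
$$\pi(V\le0)\ge\frac{(\mathbb E|V|)^2}{4\,\mathbb EV^2}\ge\frac{(\mathbb EV^2)^2}{4\,\mathbb EV^4}=\Omega(1).$$
The log-density $\sum_j\log_2(1+z_jx_j)$ has variance $O(|z|^2)$ under $\pi$. Its mean is at most $|z|^2$, because the binary entropy of $u$ is at least $4u(1-u)$. By Chebyshev's inequality, with $\pi$-probability $\Omega(1)$ we have both $V\le0$ and log-density at most $|z|^2+O(|z|)$. The uniform probability of $V\le0$ is therefore $\Omega(2^{-|z|^2-O(|z|)})$. Since $|z|\le|y_{H\setminus H^+}|+1$ and the original vector $y$ has norm at least $1$, multiplying the two probabilities proves the claim. ∎

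*Proof of Theorem 6.* There are at least $ML/\Lambda^{O(1)}$ weak units. By Lemmas 10 and 11, for some weak unit $i$ both the failure of (5) and the event $J_i(X)>\Lambda^{-40}$ are rare. Fix this unit and drop its index from $y,H,t,w,\omega,\varphi,T,Z^\circ,J$.

**Step 1: Tilting the distribution.** Apply Lemma 12 to the restrictions of $y$ and $G_i$ to $H$. Call the resulting event $\mathcal E$ and its probability $p$. Put $\lambda_0=t+\Lambda^{1/4}$. By Lemma 9,
$$2^{\lambda_0^2}/p\le2^{|y|^2/(1-2\kappa)^2+O(\Lambda^{3/4})}\le L^{1-\kappa}.\tag{7}$$

Call a distribution $\nu$ of $X$ *admissible* if it has the following form. Its marginal on $H$ has density at most $1/p$ with respect to the uniform distribution. The remaining coordinates are independent of $X_H$ and of each other, with means $\lambda w_j$ for some $|\lambda|\le\lambda_0$. Under $\Pr_\nu$, all other variables keep their conditional law given $X$.

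The binomial series gives $\mathbb E(1+ax)^{4/3}\le2^{a^2/3}$ for a uniform sign $x$ and $|a|\le1/10$. Hölder's inequality, (4) and (7) then yield
$$\Pr\nolimits_\nu(\mathcal B)\le\big(L^{1-\kappa}\Pr(\mathcal B)\big)^{1/4}$$
for every event $\mathcal B$. Thus rare events have probability at most $L^{-\kappa/5}$ under every admissible $\nu$. Since $J\le3/\tau$,
$$\mathbb E_\nu J\le2\Lambda^{-40}.\tag{8}$$

Put $\rho=h_i(X^*)-\varphi(X)$ and $\hat\rho=T\cdot X+\hat r_i$. We claim that under every admissible $\nu$, with probability $1-o(\theta)$,
$$X_{H^+}=X^*_{H^+}\qquad\text{and}\qquad|[\rho]-[\hat\rho]|\le2\theta.\tag{9}$$
By Hoeffding's inequality, the events $|Z_i\cdot X|>\Lambda^3$ and $|Z^\circ\cdot X|>\Lambda^3$ are rare. Condition on an $X$ outside them. The probability that $X'$ differs from $X$ on $H^+$ or on the support of $S_i$ is at most $2\Lambda\tau$, because $|H^+|\le\Lambda$. Also,
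$$\mathbb E\big[(Z_i\cdot(X'-X))^2\mid X\big]\le4\tau^2\Lambda^6+4\tau\Lambda^4=o(\theta^3).$$
So $X'_{H^+}=X_{H^+}$ and $|G_i\cdot(X'-X)|\le\theta/2$ with probability $1-o(\theta)$. Together with (5) and (6), this proves (9).

**Step 2: The tilt barely affects $\hat\rho$.** Let $\nu$ be admissible. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $|\chi'|=O(\theta^{-1})$ and $|\chi''|=O(\theta^{-2})$. We claim that
$$|\mathbb E_\nu\chi(\hat\rho)-\mathbb E\chi(\hat\rho)|=o(\theta).\tag{10}$$
The two terms are expectations of $\Psi(x)=\sum_sf_s(x)\chi(u_s)$, where $u_s=T\cdot x+s_i$.

First replace the uniform coordinates in $H$, one at a time, by those of an independent sample from $\nu$. Every intermediate distribution is admissible. Since $T$ vanishes on $H$, each replacement changes $\Psi$ by at most $2J$. By (8), the total change in expectation is at most $4|H|\Lambda^{-40}=o(\theta)$.

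Next move the tilt parameter from $0$ to $\lambda$. The derivative of the expectation of $\Psi$ is the expectation of $w\cdot\nabla\Psi$ under an admissible distribution. The discrete product rule and Taylor's theorem give
$$\partial_j\Psi(x)=\sum_s\chi(u_s)\,\partial_jf_s(x)+T_j\sum_sf_s(x)\chi'(u_s)+O\big(\theta^{-1}|T_j|I_j(x)+\theta^{-2}T_j^2\big).$$
Multiply by $w_j$ and sum over $j$. The middle term cancels because $T\cdot w=0$. On the support of $w$ we have $T=Z^\circ$, which has norm at most $\Lambda^2$. Cauchy–Schwarz and (4) now give
$$|w\cdot\nabla\Psi|=O(\Lambda^4J+\Lambda^{-4}).$$
Using (8) and $\lambda_0=O(\sqrt\Lambda)$, the total change is $O(\Lambda^{-7/2})=o(\theta)$. This proves (10).

**Step 3: Comparing opposite tilts.** Let $\nu^+$ be the admissible distribution in which $X_H$ is uniform on $\mathcal E$ and $\lambda=t-\operatorname{sign}(\omega)\Lambda^{1/4}$. By Hoeffding's inequality, $\omega\,w\cdot X\le\omega t-|\omega|$ with probability $1-o(\theta)$ under $\nu^+$. Moreover, $G_i\cdot y=0$ implies
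$$\sum_{j\in H}G_{ij}y_j+\omega t\le\theta.$$
Indeed, the left side is zero if $w\ne0$, and is at most $\Lambda^2t\le\theta$ otherwise.

Put $m=\kappa\sigma+|\omega|$ and $m'=\min(m,1)$. Under $\nu^+$, with probability $1-o(\theta)$, we have $X_i=1$, $\varphi(X)\le\theta-m$, and (9). Since $i\in H^+$, it follows that $X_i^*=1$. Stability then gives $h_i(X^*)>0$, so $\rho>m-\theta$ and $\hat\rho\ge m'-3\theta$.

Apply (10) with a function $\chi$ that is $0$ below $m'-4\theta$ and $1$ above $m'-3\theta$. Under the original law,
$$\Pr(\hat\rho>m'-4\theta)=1-o(\theta).$$
The law of $-X$ under $\nu^+$ is also admissible, and $\varphi$ is odd. The same argument with all signs reversed gives
$$\Pr(\hat\rho<-m'+4\theta)=1-o(\theta).$$
These events intersect, so $m<4\theta$. On their intersection, $|\hat\rho|<4\theta$. By (9), $|\rho|<6\theta$ with probability $1-o(\theta)$.

Finally, let $\ell(x)=\sum_{j\in H^+}G_{ij}x_j$, which is short. The linear form $\varphi-\ell$ has variance $\sigma^2+\omega^2=O(\theta^2)$. So $|\varphi(X)-\ell(X)|\le1/4$ with probability $1-O(\theta^2)$. Using (9) once more, with probability $1-o(\theta)$,
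$$|h_i(X^*)-\ell(X^*)|=|\rho+\varphi(X)-\ell(X)|\le6\theta+\tfrac14\le\tfrac12.$$
This contradicts the normalization following (3). Hence (2) is false. The bound on $R(d,M,L)$ follows from Lemma 2. ∎

### B.4 On the Asymptotic Capacity

*Proof of Theorem 7.* Proposition 3 gives $\alpha_1=2$ and $\alpha_L\le2$. For $L\ge2$, Theorem 5 with any $K\ge2$ satisfying $2^K>L-1$ gives $\alpha_L>1$. Taking $K=\lceil\log_2L+\log_2\log_2L\rceil$ for large $L$ gives $\liminf(\alpha_L-1)\log_2L\ge1$.

Conversely, for each $\xi>0$ and all large $L$, Theorem 6 gives $\alpha_L\le(1-(1+\xi)/\log_2L)^{-1}$. Hence $\limsup(\alpha_L-1)\log_2L\le1+\xi$. Let $\xi\to0$. ∎
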